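# Hidden Log-Concavity of a Wholly Robust Posterior in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear regression with log-Pareto-tailed normal (LPTN) errors is known to discard outliers that are sent to infinity within a fixed data set. We study its posterior when outliers stay at finite distances and the number $p$ of coefficients grows with the sample size $n$. The likelihood is unbounded and the posterior can have several modes. We prove that it is nevertheless, up to a small mass, a two-dimensional mixture of strongly log-concave distributions. It follows that the slopes contract at the optimal rate $\sqrt{p/n}$ and that the posterior can be sampled in polynomial time. The covariates are assumed continuous and sub-Gaussian, and the errors independent, with bounded densities. The errors need no moments or symmetry, and the Kullback–Leibler minimiser need not be unique. In particular, when $n\ge Cp$, any fixed fraction below one half of normal errors may be shifted by arbitrary amounts unrelated to the covariates. Shifts that depend on the covariates are allowed if they are few, or if they are large and their positions do not depend on the covariates. They add explicit terms to the rate. The results require a central mass $\rho\ge0.97$, or $\rho\ge0.95$ for symmetric covariates.

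## 1 Introduction

Since Box and Tiao (1968) and West (1984), Bayesians have protected regression against outliers by thickening the tails of the error distribution. Gagnon, Desgagné and Bédard (2020) used the LPTN distribution of Desgagné (2015) for this purpose. They proved whole robustness: as a minority of the responses go to infinity, the posterior converges to the one computed without them. Hamura, Irie and Sugasawa (2022, 2024) and Gagnon (2025) reached this conclusion for other errors and priors. In all these results, $n$ and $p$ are fixed.

Gagnon et al. (2020) recommend their model on three further grounds, which their theorem does not address. It should learn as fast as least squares, it should cope with doubtful outliers in high dimension, and it should be cheap to compute. They leave consistency open, even for normal data.

There are reasons to doubt each claim. The likelihood tends to infinity as $\sigma\to0$ at each of the $\binom np$ hyperplanes through $p$ observations. It can also have misleading modes at large scales. For instance, fix $p$, take $n$ large and $\rho=0.95$, and shift 30% of the responses by $\pm\omega$ with $\omega$ large. The standardised least squares residuals are then near $0$ and $\pm1.83$, all within the normal part of the density, so least squares is a local maximum of the likelihood. Finally, the score function redescends, and its average slope need not be positive. Such scores can make estimators inconsistent (Freedman and Diaconis, 1982).

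General theory excludes these difficulties by assumption. Results for misspecified posteriors ask for a unique, and usually nondegenerate, Kullback–Leibler minimiser (Bunke and Milhaud, 1998; Kleijn and van der Vaart, 2012). Polynomial-time sampling is known for posteriors that are nearly normal (Belloni and Chernozhukov, 2009) or nearly log-concave (Nickl and Wang, 2024). Analyses of nonconvex M-estimators restrict the errors so as to guarantee curvature (Loh, 2017; Mei, Bai and Montanari, 2018).

Other work replaces the LPTN posterior by something more tractable. Bhatia et al. (2019) robustify the gradients of a Langevin algorithm, and Gagnon and Desgagné (2026) study a generalised posterior based on Tukey's biweight. For Huber's convex loss, rates like those below are known (Dalalyan and Thompson, 2019; d'Orsi, Novikov and Steurer, 2021), but that loss never discards an outlier. We know of no contraction rate and no polynomial-time sampler for a posterior with super heavy-tailed errors when $p$ and the number of outliers are both proportional to $n$.

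The objective of this paper is to provide both for the unmodified LPTN posterior, with random covariates and $\rho$ in the range given in the abstract.

The first step is a differential inequality for the LPTN. It says that an observation can contribute negative curvature in the coefficients only by pushing the scale upwards. The logarithmic factor in the tails is essential here. Estimating the scale is known to regularise Cauchy and Student likelihoods (Copas, 1975; Kent and Tyler, 1991). Those arguments rely on a monotone scale score, which the LPTN does not have.

The second step turns the inequality into a change of variables. We replace $\sigma^2$ by the sum of $\sigma^2$ and a quadratic form in the slopes. Given this sum and the intercept, the slopes have a strongly log-concave posterior near their true value.

The third step shows that almost no posterior mass lies elsewhere. It quantifies the observation that errors independent of the covariates disturb the intercept rather than the slopes (Carroll and Welsh, 1988). Only two dimensions then remain multimodal, and these can be searched exhaustively.

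Section 2 gives the assumptions, the inequality and the main theorem. Section 3 describes the sampler, Section 4 concludes, and Section 5 contains the proofs.

## 2 Conflict Resolution in High Dimension via LPTN

### 2.1 Linear Regression Model

Write $x_i=(1,z_i^T)^T\in\mathbb R^p$, with $p\ge2$, and $\beta=(a,b^T)^T$, where $a$ is the intercept and $b$ contains the slopes. The $\mathrm{LPTN}(\rho)$ density is
$$
f(x)=\varphi(x)\ \text{ if }|x|\le\tau,\qquad f(x)=\varphi(\tau)\frac{\tau}{|x|}\Big(\frac{\log\tau}{\log|x|}\Big)^{\theta}\ \text{ if }|x|>\tau .
$$
Here $\varphi$ and $\Phi$ are the standard normal density and distribution function, $\tau=\Phi^{-1}((1+\rho)/2)$, and $\theta=1+2(1-\rho)^{-1}\varphi(\tau)\tau\log\tau$. Put $f_\sigma(x)=f(x/\sigma)/\sigma$. We study the posterior
$$
\Pi(d\beta,d\sigma)\propto\prod_{i=1}^nf_\sigma(y_i-x_i^T\beta)\,d\beta\,\frac{d\sigma}{\sigma}.
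$$

The data need not follow this model. We assume that
$$
y_i=x_i^T\beta_0+\epsilon_i+\gamma_i,\qquad i=1,\dots,n,
$$
under the following conditions.

**(i)** The $z_i$ are independent copies of a vector $z$ with nonsingular covariance $\Sigma$. For every unit vector $v$, the variable $W=v^T\Sigma^{-1/2}(z-\mathbb Ez)$ has a density bounded by $A$, and $\mathbb E\exp(W^2/A^2)\le2$.

**(ii)** The $\epsilon_i$ are independent of one another and of the covariates. Their densities may differ and are bounded by $1/g$. There are a nonrandom, possibly empty, set $O$ of indices and numbers $D\ge g$ and $\kappa\in(0,1/2)$ such that
$$
\frac1n\sum_{i\notin O}\mathbb P(|\epsilon_i|\le D)\ge\frac12+\kappa .
$$

**(iii)** The vector $\gamma$ is an arbitrary measurable function of $z_1,\dots,z_n$. Fix $\omega\in(1,\infty]$. An index $i$ is *exceptional* if $i\notin O$ and $\gamma_i\ne0$, or if $i\in O$ and $|\epsilon_i+\gamma_i|<\omega D$. Let $m$ be the number of exceptional indices.

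**(iv)** Either $\rho\ge0.97$, or $\rho\ge0.95$ and $z-\mathbb Ez$ has the same law as $\mathbb Ez-z$.

Three kinds of outliers are thus allowed together. Those unrelated to the covariates are part of the $\epsilon_i$ and can have any size. Those in $O$ are far away but can follow any pattern, such as a second hyperplane. The exceptional ones can have any position and size.

Condition (i) covers normal covariates with any mean and nonsingular covariance. Condition (ii) holds, for some $D$, for identically distributed errors with any bounded density.

### 2.2 A Differential Inequality for the LPTN

Let $U=-\log f$, $\psi=U'$, $\chi(x)=x\psi(x)$ and $w(x)=1/\log(e+|x|)$. At $\pm\tau$, derivatives are taken from the inside.

**Proposition 2.1.** *Let $\rho\ge0.95$. The jumps of $\psi$ at $\pm\tau$ are upward, and there are $\vartheta\in(0,1)$ and $c>0$, depending only on $\rho$, such that*
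$$
\psi'(x)+\vartheta\{\chi(x)-1\}\ge c\,w(x)\qquad\text{for all }x. \tag{2.1}
$$

*Proof.* See Section 5.1, where $\vartheta$ is fixed.

The likelihood equation for $\sigma$ says that $\chi-1$ averages to zero over the residuals. By (2.1), the average of $\psi'$ is then positive, whatever the residuals are.

The following coordinates build this compensation into the posterior. Let $\bar z$ and $\hat\Sigma$ be the empirical mean and covariance of the covariates. Given a centre $\hat b$, put
$$
\mu=a+\bar z^Tb,\qquad s^2=\sigma^2+\vartheta|\hat\Sigma^{1/2}(b-\hat b)|^2,\qquad u=\hat\Sigma^{1/2}(b-\hat b)/s. \tag{2.2}
$$
Then $\sigma=s(1-\vartheta|u|^2)^{1/2}$. The posterior density of $(\mu,s,u)$ is proportional to $e^{-H}$, where
$$
H(\mu,s,u)=-\sum_{i=1}^n\log f_\sigma(y_i-x_i^T\beta)+\log(1-\vartheta|u|^2)-(p-2)\log s .
$$

### 2.3 Resolution of Conflicts at Finite Distance

For $p\le\nu\le n$, define
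$$
L=\log\Big(e+\frac Dg\Big),\qquad \delta=\sqrt{\frac\nu n}+\frac mn\sqrt{\log\frac{en}m}+\frac1\omega ,
$$
the middle term being zero if $m=0$.

**Theorem 2.1.** *Assume (i)–(iv). There are $c,C>0$, depending only on $(\rho,A,\kappa)$, such that the following holds outside an event of probability at most $Ce^{-\nu}$. If*
$$
\delta+1/\log\omega\le c\,L^{-4}, \tag{2.3}
$$
*then the posterior is proper and has these properties.*

**(a)** *With posterior probability at least $1-4e^{-\nu}$, we have $\sigma\le CD$ and*
$$
|\Sigma^{1/2}(b-b_0)|\le C\delta\,\sigma\log(e+D/\sigma).
$$
*In particular, the error in the slopes is at most a constant times $D\delta$.*

**(b)** *Take the centre $\hat b$ computed in Section 3. There are a set $\mathcal I\subset\mathbb R^2$ and a radius $h$ such that*
$$
\Pi\{(\mu,s)\in\mathcal I,\ |u|\le4h\}\ge1-3e^{-\nu}.
$$
*For every $(\mu,s)\in\mathcal I$, the conditional density of $u$ is strongly log-concave on $|u|\le4h$, with modulus at least $cn/L$.*

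**(c)** *Given the data, $(\rho,A,\kappa,g,D)$ and $\xi\in(0,1)$, the algorithm of Section 3 returns a draw whose law is within $\xi+3e^{-\nu}$ of $\Pi$ in total variation. It solves one linear program and uses a number of further operations polynomial in $n$ and $1/\xi$.*

*Proof.* See Section 5.

Suppose first that the outliers are unrelated to the covariates, so that $\gamma=0$, $O=\varnothing$ and $\omega=\infty$. With $\nu=p$, condition (2.3) reads $n\ge CpL^8$, and Result (a) gives the rate $D\sqrt{p/n}$.

Consider normal errors of variance $\sigma_0^2$, of which a fixed fraction below $1/2$ are shifted by arbitrary constants. Then $g$ and $D$ are of order $\sigma_0$, and $n\ge Cp$ suffices. The rate $\sigma_0\sqrt{p/n}$ is that of least squares on clean data, and it cannot be improved. It holds uniformly over the shifts, including those for which the posterior cannot decide which observations are outliers. With no shifts, this settles the consistency question of Gagnon et al. (2020) for the slopes, under (i) and (iv).

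The dependence on $D/g$ is only logarithmic. For example, take *any* deterministic errors and add independent normal noise whose standard deviation is $n^{-10}$ times their maximum. The theorem applies once $n\ge Cp\log^8n$.

Results (b) and (c) concern the whole posterior, with all its modes in their correct proportions. There we may take $\nu$ of order $n/L^8$, which makes the neglected mass exponentially small.

**Remark 2.1.** Some bound on the concentration of the errors is unavoidable. If $p+1$ observations lie on one hyperplane, the unnormalised posterior mass near it is at least a multiple of $\int_0^{1/2}\sigma^{-2}\{\log(1/\sigma)\}^{-\theta n}d\sigma=\infty$. Fernández and Steel (1999) describe this phenomenon for Student errors. It is also the reason why $\gamma$ may not depend on $\epsilon$.

## 3 Sampling from the LPTN Posterior

Measure the responses in units of $D$. The algorithm uses four numbers fixed in Section 5: $\Lambda$ of order $L$, $B\le e^{C\Lambda}$, and $\eta$ and $h$ of order $1/\Lambda$.

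It also uses an odd, twice differentiable function $\psi_0$, supported in $|x|\le C/\eta$, with $\psi_0'=1$ on $[-3,3]$ and $-\eta/2\le\psi_0'\le1$. We choose it so that $|\psi_0|$, $|\psi_0''|$ and the total variation of $\psi_0$ are bounded by an absolute constant. For the current $\hat b$, write $\hat y_i=y_i-(z_i-\bar z)^T\hat b$.

1. Fit least absolute deviations. Let $\hat b$ be the slopes and $\mu_0$ the fitted value at $\bar z$. Set $t=C/h$.

2. Repeat this step while $t\ge e^{-\Lambda}$ and some $\mu$ with $|\mu-\mu_0|\le3B$ lies within $t$ of at least $2\eta n$ of the $\hat y_i$. Fix such a $\mu$, apply $\lceil C/\eta\rceil$ times the update
$$
\hat b\leftarrow\hat b+t\,\hat\Sigma^{-1}\frac1n\sum_{i=1}^n\psi_0\Big(\frac{\hat y_i-\mu}t\Big)(z_i-\bar z),
$$
and then halve $t$.

3. Put $\Delta=c\xi/n$, $s_0=\max\{e^{-\Lambda},t/(6\tau)\}$ and $s_j=s_0e^{j\Delta}$. For $j\ge0$ with $s_j\le2B$ and $k\in\mathbb Z$, form the cell
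$$
[\mu_0+k\Delta s_j,\ \mu_0+(k+1)\Delta s_j)\times[s_j,s_{j+1}).
$$
Keep it if the $\mu$-coordinate of its lower left corner is within $4B$ of $\mu_0$ and within $10\tau s_j$ of some $\hat y_i$. Let $\mathcal I$ be the union of the cells kept.

4. At each such corner, estimate $\int_{|u|\le4h}e^{-H}du$. Select a cell with probability proportional to this estimate times its area. Draw $(\mu,s)$ uniformly in the cell, draw $u$ from $e^{-H}$ on the ball at the corner, and invert (2.2).

Step 2 is a coarse-to-fine scheme in the spirit of Blake and Zisserman (1987).

Step 4 relies on the following result (Applegate and Kannan, 1991; Lovász and Vempala, 2006). Let $H$ be convex and $M$-Lipschitz on the unit ball of $\mathbb R^d$. One can sample from $e^{-H}$ to total variation $\xi$, and estimate its integral to relative error $\xi$ with failure probability $\xi'$. The number of operations and evaluations of $H$ is polynomial in $d$, $M$, $1/\xi$ and $\log(1/\xi')$.

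## 4 Conclusion

Under (i)–(iv) and (2.3), whatever conflict the LPTN posterior leaves unresolved is confined to two coordinates, a location and a scale. The other $p-1$ coordinates are learned at the parametric rate, up to the terms due to covariate-dependent outliers, and they are conditionally log-concave.

The theorem has limits. It does not cover outlying covariates, discrete designs or $\rho<0.95$. It makes no consistency claim for the intercept or the scale, which these assumptions do not identify. Its constants and the degree of the polynomial have not been optimised. Finally, the sampler searches two coordinates globally, and we do not claim that a plain random walk Metropolis algorithm mixes rapidly.

## 5 Proofs

Constants $c,C>0$ depend only on $(\rho,A,\kappa)$ and may change between lines. The numbers $\Lambda$, $\eta$ and $h$ are chosen in this order, and the constant in (2.3) is chosen last. Write $U_\sigma=-\log f_\sigma$. Away from $\pm\tau$, the functions $\psi,\psi',\psi'',\chi,\chi'$ and $x\chi'(x)$ are bounded.

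### 5.1 Proof of Proposition 2.1

For $|x|\le\tau$, the left side of (2.1) equals $1-\vartheta+\vartheta x^2$. For $|x|>\tau$ and $l=\log|x|$, we have $\chi=1+\theta/l$ and
$$
\psi'+\vartheta(\chi-1)=\frac\theta l\Big\{\vartheta-\frac{l/\theta+1+1/l}{x^2}\Big\}.
$$
Put $k=1+1/\log\tau$. If $\rho\ge0.95$, then $\tau^2\ge3.84$ and $k\le2.49$. Since $\theta\ge1$, the last fraction is at most $1/(2e)+2.49/3.84<0.84$. Hence (2.1) holds for every $\vartheta\in[0.9,1)$.

Let $X=\theta/\log\tau$. The Mills ratio bounds $\tau<\varphi(\tau)/\{1-\Phi(\tau)\}<\tau+1/\tau$ give $\tau^2<X<\tau^2+k$. The outer limits of $\chi$ and $\psi'$ at $\tau$ are
$$
\chi_+=1+X,\qquad \psi'_+=-(1+kX)/\tau^2 .
$$
As $\chi_+>\tau^2$, the jumps of $\psi$ are upward.

We now fix $\vartheta\in[0.9,1)$ so that
$$
\psi'_++\vartheta\Big(\frac{\tau^2+\chi_+}2-1\Big)>0,\qquad \frac{1+\psi_+'}2+\vartheta(\tau^2-1)>0, \tag{5.1}
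$$
and, when $\rho\ge0.97$,
$$
\psi'_++\vartheta(\tau^2-1)>0. \tag{5.2}
$$
It suffices to check these at $\vartheta=1$. The first is equivalent to $\tau^4-\tau^2-2>X(2k-\tau^2)$. The left side exceeds $8.9$, and the right side is at most $(\tau^2+k)(2k-\tau^2)_+\le6.33\times1.14<7.3$.

Next, $-\psi'_+\le k+(1+k^2)/\tau^2\le4.37$, which gives the second inequality. If $\rho\ge0.97$, then $\tau^2\ge4.7$ and $k\le2.3$, so $-\psi'_+\le3.64<\tau^2-1$. This gives (5.2). ∎

Two perturbed forms of (2.1) will be needed.

**Lemma 5.1.** *(a) If $\rho\ge0.97$, then for all $x,y,y'$,*
$$
\psi'(x+y)+\vartheta\{\chi(x+y')-1\}\ge c\,w(x)-C(|y|+|y'|).
$$
*If $\rho\ge0.95$, the same holds after averaging the left side over the signs of $y$ and $y'$.*

*(b) Let $\rho\ge0.95$. Let $V$ have mean zero and variance $\varsigma^2$, with $|V|\le h$ and $h$ small enough. Then, for all $x$,*
$$
\mathbb EU(x+V)\ge U_{\sqrt{1+\vartheta\varsigma^2}}(x)+\varsigma^2\{c\,w(x)-Ch\}.
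$$

*Proof.* (a) Let $d=\max(|y|,|y'|)$. The case $d\ge1$ follows from boundedness. If $x$ is farther than $d$ from $\pm\tau$, use (2.1) and the piecewise Lipschitz bounds.

Otherwise, by symmetry, we may take $|x-\tau|\le d<1$. Every value of $\psi'$ involved is within $Cd$ of $1$ or $\psi'_+$, and every value of $\chi$ is within $Cd$ of $\tau^2$ or $\chi_+$. For $\rho\ge0.97$, apply (5.2).

For the averaged statement, suppose $x>\tau$. One of $x\pm y'$ is then in the tail, and the first inequality of (5.1) applies. If $x\le\tau$, one of $x\pm y$ is in the centre, and the second applies.

(b) On a single smooth branch of $U$, Taylor expansions give
$$
\mathbb EU(x+V)\ge U(x)+\tfrac12\psi'(x)\varsigma^2-Ch\varsigma^2,
$$
$$
U_{\sqrt{1+\vartheta\varsigma^2}}(x)\le U(x)+\tfrac12\vartheta\{1-\chi(x)\}\varsigma^2+C\varsigma^4 .
$$
With (2.1), this proves the claim outside a fixed small neighbourhood of $\pm\tau$.

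Near $\pm\tau$, the upward jump makes $U$ the maximum of its two smooth branches. By continuity, each branch satisfies (2.1) there with a smaller $c$. Apply the expansions to each branch and take the maximum. ∎

### 5.2 Empirical Averages

The posterior and the algorithm are equivariant, up to a rotation of $u$. We may therefore take $\beta_0=0$, $\mathbb Ez=0$, $\Sigma=I$ and $D=1$. From now on we assume (2.3), and we put $\delta_*=\delta+1/\log\omega$.

Let $\epsilon$ be independent of $z$, with law $n^{-1}\sum_{i\notin O}\mathrm{Law}(\epsilon_i)$ on $\mathbb R$ and its remaining mass at $\infty$. Functions of $\epsilon$ are set to zero at $\infty$. Write $\mathbb E_n$ for an average over $i\le n$, and put
$$
r_i=\frac{y_i-x_i^T\beta}\sigma,\qquad R=\frac{\epsilon-a-b^Tz}\sigma,\qquad W_i=\frac{b^Tz_i}{|b|},\qquad T=1+|\beta|+\sigma,
$$
with $W_i=0$ if $b=0$.

**Lemma 5.2.** *With probability at least $1-Ce^{-\nu}$, the following hold for all unit vectors $v$ and $j\in\{0,1,2\}$. Here $\delta_0=\delta_1=\delta$ and $\delta_2=\sqrt\delta$.*

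*(a) For $I=O$ and $I=O^c$, and every intersection $S$ of at most three half-spaces,*
$$
\frac1n\sum_{i\in I}1_S(\epsilon_i,z_i)(v^Tz_i)^j
$$
*is within $C\sqrt{\nu/n}$ of its expectation. In particular, $|\bar z|+\|\hat\Sigma-I\|\le C\delta$.*

*(b) Any $m$ indices contribute at most $C\delta_j$ to $\mathbb E_n|v^Tz_i|^j$.*

*(c) If $T\le\sqrt\omega$, and $q$ has supremum norm and total variation at most $C$, then*
$$
\big|\mathbb E_nq(r_i)(v^Tz_i)^j-\mathbb Eq(R)(v^Tz)^j\big|\le C\delta_j+C\sup_{|x|\ge\omega/(3\sigma)}|q(x)|.
$$

*Proof.* (a) Fix $v$ and $j$. The sets $S$ have Vapnik–Chervonenkis dimension at most $Cp$. Symmetrisation and the uniform entropy bound, with envelope $|v^Tz|^j$, bound the expected supremum over $S$ by $C\sqrt{p/n}$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14).

The Doob martingale of this supremum has increments at most $(|v^Tz_i|^j+C)/n$ in absolute value, and these are conditionally sub-exponential. By Bernstein's inequality, the supremum is at most $C\sqrt{\nu/n}$ except with probability $9^{-p}e^{-\nu}$. For fixed $S$ and $j\ge1$, the deviation is a linear or quadratic form in $v$. A union bound over a $1/4$-net of the sphere completes the argument.

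(b) Split the sum according to whether $|v^Tz_i|$ exceeds $C\sqrt{\log(en/m)}$. Bound the large terms by (a) and the sub-Gaussian tails. For $j=2$, use also $(m/n)\log(en/m)\le C\sqrt{m/n}$.

(c) The function $q$ is an integral of indicators of half-lines. Part (a) therefore handles the indices outside $O$, with $\epsilon_i$ in place of $y_i$. Part (b) handles the exceptional indices.

A nonexceptional $i\in O$ with $|W_i|\le\sqrt\omega/2$ has $|r_i|\ge\omega/(3\sigma)$. By (a), the indices with $|W_i|>\sqrt\omega/2$ contribute at most $C/\omega+C\sqrt{\nu/n}$. ∎

We work on this event. Note also that, for a small enough $c$,
$$
\mathbb P(|a+b^Tz|<c|\beta|)\le\kappa/4\quad\text{for all }\beta. \tag{5.3}
$$
This follows from Chebyshev's inequality when $|b|$ is a small multiple of $|a|$, and from the density bound in (i) otherwise.

### 5.3 Localisation of the Posterior

For large constants $C_1$ and $C_2$, let $\Lambda=C_2L$, $B=C_1e^{4\Lambda/\kappa}$ and
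$$
\mathcal B=\{\sigma\ge e^{-\Lambda},\ T\le C_1\max(1,1/\sigma)^{4/\kappa}\}.
$$
On $\mathcal B$ we have $\sigma\le C_1$ and $T\le B$. By (2.3), we may assume that $\sqrt\omega$ exceeds any fixed multiple of $B$.

**Lemma 5.3.** *There is $\eta=c/\Lambda$ with the following property. Let $h$ be a small enough multiple of $1/\Lambda$, and let*
$$
\mathcal G=\{(\beta,\sigma)\in\mathcal B:\ |b|\le h\sigma,\ \ \mathbb P(|\epsilon-a|\le4\tau\sigma)\ge4\eta\}.
$$
*Outside a further event of probability $e^{-n}$, the posterior is proper and $\Pi(\mathcal G^c)\le3e^{-\nu}$.*

*Proof.* Put
$$
F(\beta,\sigma)=\mathbb E_n\{U_\sigma(y_i-x_i^T\beta)-U(y_i)\},\qquad K(\beta,\sigma)=\mathbb E\{U_\sigma(\epsilon-a-b^Tz)-U(\epsilon)\}.
$$
Masses below refer to the measure $e^{-nF}d\beta\,d\sigma/\sigma$. Let $Z$ be the mass of $\{\sigma\ge e^{-\Lambda}\}$, and let $V_p$ be the volume of the unit ball.

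Since $\psi$ and $\chi$ are bounded, $F$ changes by at most $Cx$ when $\beta$ moves by $x\sigma$ and $\log\sigma$ increases by $x\le1$. Hence, for any $\beta'$, any $\sigma'\ge e^{-\Lambda}$ and $0<x\le1$,
$$
Z\ge V_p\,(x\sigma')^p\,x\,\exp\{-nF(\beta',\sigma')-Cxn\}. \tag{5.4}
$$
In particular, $Z\ge V_pC^{-n}$.

*Step 1: large parameters.* Up to constant factors,
$$
f_\sigma(x)\asymp(\sigma+|x|)^{-1}\{\log(e+|x|/\sigma)\}^{-\theta}. \tag{5.5}
$$
For all $y$ and $y'$, this implies
$$
\frac{f_\sigma(y-y')}{f(y)}\le C\,\frac{1+|y'|+\sigma}{\sigma}\,\{\log(e+|y'|+\sigma)\}^\theta .
$$
So every factor of $e^{-nF}$ is at most $C\max(1,1/\sigma)\,T^{1+\kappa/2}(1+|W_i|)^2$.

By (5.3) and Lemma 5.2(a), at least $(1+\kappa)n/2$ indices have $|y_i|\le1$ and $|x_i^T\beta|\ge c|\beta|$. Their factors are at most $C\max(1,1/\sigma)/T$. Since $\mathbb E_nW_i^2\le C$,
$$
F(\beta,\sigma)\ge\tfrac\kappa2\log T-\log_+(1/\sigma)-C. \tag{5.6}
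$$
The same argument gives (5.6) for $K$.

If $\sigma\ge e^{-\Lambda}$ and $(\beta,\sigma)\notin\mathcal B$, then (5.6) gives $F\ge(\kappa/4)\log(C_1T)-C$. Moreover,
$$
T^{-\kappa n/4}\le(1+|\beta|)^{-2p}(1+\sigma)^{-1},\qquad\int(1+|\beta|)^{-2p}d\beta\le2V_p.
$$
This region therefore has mass at most $2V_p(\Lambda+1)(CC_1^{-\kappa/4})^n$. As $\Lambda\le n$, this is at most $e^{-n}Z$ for large $C_1$. It also follows that $Z<\infty$.

*Step 2: small scales.* Let $g_0=g/100$ and $\sigma<e^{-\Lambda}$, with $\Lambda\ge2\log(1/g_0)$. By (5.5),
$$
\frac{f_\sigma(x)}{f_{g_0}(x)}\le
\begin{cases}
C\,g\,f_\sigma(x), & |x|\le g_0,\\[2pt]
C\,\log(e+|x|/g_0)/\log(e+|x|/\sigma), & |x|>g_0.
\end{cases}
$$
Put $N=1+|\beta|$. By Lemma 5.2(a), at least $n/4$ indices have $|y_i|\le1$, $|W_i|\le10$ and $|y_i-x_i^T\beta|>g_0$. For these, the ratio of logarithms is at most $C(L+\log N)/\log(1/\sigma)$. It is never larger than 1. Thus
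$$
e^{-nF(\beta,\sigma)}\le C^ne^{-nF(\beta,g_0)}\Big\{\frac{L+\log N}{\log(1/\sigma)}\Big\}^{n/4}Q,\qquad Q=\prod_{i=1}^n\{1+gf_\sigma(y_i-x_i^T\beta)\}.
$$

From (5.4) and (5.6),
$$
e^{-nF(\beta,g_0)}\le C^n(Z/V_p)\min\{g_0^{-p},\ g_0^{-n}N^{-\kappa n/2}\}.
$$
Use the first bound when $\log N\le CL$, recalling that $pL\le n$, and the second otherwise. In both cases,
$$
e^{-nF(\beta,g_0)}(L+\log N)^{n/4}\le C^n(Z/V_p)\,L^{n/4}N^{-2p}.
$$
The mass of $\{\sigma<e^{-\Lambda}\}$, divided by $Z$, is therefore at most
$$
\frac{C^n}{V_p}\int_0^{e^{-\Lambda}}\!\!\int N^{-2p}\Big\{\frac L{\log(1/\sigma)}\Big\}^{n/4}Q\,d\beta\,\frac{d\sigma}\sigma .
$$

Given the covariates, the $y_i$ are independent with densities at most $1/g$. Hence $\mathbb EQ\le2^n$, and the last display has expectation at most $C^n\Lambda(L/\Lambda)^{n/4}$. This is at most $e^{-2n}$ for large $C_2$. By Markov's inequality, the display is at most $e^{-n}$ except with probability $e^{-n}$. In particular, the posterior is proper.

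*Step 3: near minimisers.* Join $(0,1)$ to a point of $\mathcal B$ by raising the scale to $T$, moving the coefficients to $\beta$, and lowering the scale to $\sigma$. Applying Lemma 5.2(c) to $\chi-1$ and $\psi$ along this path gives
$$
\sup_{\mathcal B}|F-K|\le C\Lambda\delta_* .
$$

Let $G(a,\sigma)$ be the value of $K$ at $b=0$, and let $G_*\le0$ be its infimum over $\sigma\ge e^{-\Lambda}$. By Step 1, this infimum is attained in $\mathcal B$.

Let $\zeta$ be a small multiple of $h^2/\Lambda$. It has order $\Lambda^{-3}$, so (2.3) makes $\Lambda\delta_*$ an arbitrarily small multiple of $\zeta$. Apply (5.4) at the minimiser of $G$, with $x=c\zeta$. The set $\mathcal B$ has prior measure at most $V_pe^{C\Lambda p}$. The mass of $\mathcal B\cap\{K>G_*+3\zeta\}$ is thus at most
$$
Z\exp(C\Lambda p-2\zeta n)\le Ze^{-\nu}.
$$
It remains to show that every point of $\mathcal B$ with $K\le G_*+3\zeta$ lies in $\mathcal G$.

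*Step 4: the slopes.* Suppose that $d=|b|/\sigma>h$, and put $W=b^Tz/\sigma$. Partition $\mathbb R$ into intervals of length $h$. Let $\bar W$ and $\varsigma^2$ be the mean and variance of $W$ conditional on the interval containing it. Applied conditionally, Lemma 5.1(b) gives
$$
K(\beta,\sigma)\ge\mathbb EG\big(a+\sigma\bar W,\ \sigma\sqrt{1+\vartheta\varsigma^2}\big)+c\,\mathbb E\Big\{\varsigma^2w\Big(\frac{\epsilon-a}\sigma-\bar W\Big)\Big\}-Ch^3 .
$$
The first term is at least $G_*$.

At most $6d/h$ intervals meet $[-2d,2d]$, and together they have probability at least $3/4$. The density of $W$ is at most $A/d$. So $W$ lies within $h/(48A)$ of one of their conditional means with probability at most $1/4$. These intervals therefore contribute at least $ch^2$ to $\mathbb E\varsigma^2$.

On these intervals, and on the independent event $|\epsilon|\le1$, the factor $w$ is at least $c/\Lambda$. Hence
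$$
K-G_*\ge ch^2/\Lambda-Ch^3>3\zeta
$$
for our choices of $h$ and $\zeta$. This contradiction shows that $|b|\le h\sigma$.

*Step 5: the errors near $a$.* We have $K(\beta,e\sigma)=\mathbb EG(a+b^Tz,e\sigma)\ge G_*$. Since $\partial K/\partial\log\sigma=-\mathbb E(\chi-1)(R)$, some scale in $[\sigma,e\sigma]$ has $\mathbb E(\chi-1)(R)\le3\zeta$.

Now $\chi(x)-1\ge w(x)-2\cdot1\{|x|\le\tau\}$, and $\mathbb Ew(R)\ge c/\Lambda$ at that scale. Therefore
$$
\mathbb P(|\epsilon-a-b^Tz|\le e\tau\sigma)\ge5\eta
$$
for some $\eta=c/\Lambda$ that does not depend on $h$. Finally, $\mathbb P(|b^Tz|>\sigma)\le h^2\le\eta$ and $e\tau+1\le4\tau$. ∎

### 5.4 Conditional Log-Concavity

**Lemma 5.4.** *Suppose that $|\mu|\le6B$, $e^{-\Lambda}\le s\le3B$ and $|\hat b|\le hs$. Put $M=w((1+|\mu|)/s)$, so that $M\ge c/\Lambda$. On $|u|\le4h$, the function $H(\mu,s,\cdot)$ is $Cn$-Lipschitz and strongly convex with modulus $cnM$.*

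*Proof.* Let $\tilde z_i=\hat\Sigma^{-1/2}(z_i-\bar z)$. At fixed $(\mu,s)$,
$$
r_i=\frac{(\hat y_i-\mu)/s-\tilde z_i^Tu}{(1-\vartheta|u|^2)^{1/2}},\qquad \log\sigma=\log s+\tfrac12\log(1-\vartheta|u|^2).
$$
The Lipschitz bound follows from the boundedness of $\psi$ and $\chi$.

Consider a line with unit direction $v$. Along it, each $r_i$ equals $\pm\tau$ at finitely many points. Near such a point $U(r_i)$ is a maximum of two smooth functions, so the derivative of $H$ can only jump upward.

At all other points, the first two derivatives of $\log\sigma$ are $O(h)$ and $-\vartheta+O(h^2)$. The chain rule gives
$$
\tfrac1n\partial_v^2H\ge\mathbb E_n\big[\psi'(r_i)(v^T\tilde z_i)^2+\vartheta\{\chi(r_i)-1\}\big]-Ch-C/n .
$$
By Lemma 5.2, the right side is at least
$$
\mathbb E\{\psi'(R)(v^Tz)^2\}+\vartheta\,\mathbb E(\chi-1)(R)-C(h+\sqrt{\delta_*}).
$$

Put $S=(\epsilon-a)/\sigma$ and $W=b^Tz/\sigma$, and let $W'$ be an independent copy of $W$. Since $\mathbb E(v^Tz)^2=1$, the two expectations sum to
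$$
\mathbb E\Big[(v^Tz)^2\big\{\psi'(S-W)+\vartheta(\chi-1)(S-W')\big\}\Big].
$$
If $z$ is symmetric, this is unchanged by averaging over the signs of $W$ and $W'$. Under either alternative in (iv), Lemma 5.1(a) therefore bounds it below by $c\,\mathbb Ew(S)-C|b|/\sigma$.

On the ball, $|b|/\sigma\le Ch$. Since $\mathbb P(|\epsilon|\le1)\ge1/2$, we also have $\mathbb Ew(S)\ge cM$. It suffices to take $h$ and $\sqrt{\delta_*}$ to be small multiples of $1/\Lambda$. ∎

### 5.5 Proof of Theorem 2.1

If $(\beta,\sigma)\in\mathcal G$ and $|\hat b|\le h\sigma$, then (2.2) gives
$$
|u|\le4h,\qquad\sigma\le s\le2\sigma,\qquad|\mu|\le2T\le2B. \tag{5.7}
$$

*Proof of Result (a).* Use the coordinates (2.2) with $\hat b=0$. Fix a pair $(\mu,s)$ that comes from a point of $\mathcal G$, discarding the null set of pairs at which some $|y_i-\mu|=\tau s$. By Lemma 5.4, $H$ is strongly convex on the ball with modulus $k=cnM$.

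At $u=0$ we have $b=0$, so $\mathbb E\psi(R)z=0$. Moreover, $s\le C$ and $|\psi(x)|\le C/|x|$. Lemma 5.2 then gives
$$
|\nabla_uH(\mu,s,0)|=\Big|\sum_i\psi(r_i)\tilde z_i\Big|\le Cn\delta .
$$

Along each ray from the origin, the radial density $r^{p-2}e^{-H}$ has logarithmic derivative at most $p/r+Cn\delta-kr$. This is at most $-kr/4$ for $r\ge r_0=C\delta/M$. Shifting $r\ge r_0$ by $x>0$ within the ball thus multiplies the density by at most $e^{-kx^2/8}$.

Take $x=\sqrt{8\nu/k}\le C\delta/M$. Given $(\mu,s)$ and $|u|\le4h$, we obtain $|u|\le C\delta/M$ with probability at least $1-e^{-\nu}$.

On $\mathcal G$, the definition of $\mathcal B$ and (5.7) give $1/M\le C\log(e+1/\sigma)$ and $|b|\le C\sigma|u|$. Integrating over $(\mu,s)$ and applying Lemma 5.3 proves the result. ∎

*Proof of Result (b).* We first analyse Step 1 of the algorithm. Let $J$ be the set of nonexceptional $i\notin O$ with $|\epsilon_i|\le1$. By Lemma 5.2(a) and (b),
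$$
\mathbb E_n(|y_i-x_i^T\beta|-|y_i|)\ge\frac2n\sum_{i\in J}|x_i^T\beta|-\mathbb E_n|x_i^T\beta|-2\ge2\kappa\,\mathbb E|a+b^Tz|-C\delta|\beta|-2 .
$$
By (5.3), this is positive for $|\beta|>C$. So Step 1 gives $|\hat b|+|\mu_0|\le C$, and we may assume that $C_1$ exceeds this constant.

We next show that Step 2 maintains
$$
|\hat b|\le ht/(6\tau). \tag{5.8}
$$
This holds initially. Consider one round, and put $d=\hat b/t$ and $S=(\epsilon-\mu)/t$. The choice of $\mu$, Lemma 5.2(c) and Chebyshev's inequality give
$$
\mathbb P(|S|\le3)\ge2\eta-C\delta-h^2\ge\eta .
$$
Therefore $\eta/2\le\mathbb E\psi_0'(S)\le1$. Lemma 5.2(c) and a Taylor expansion give
$$
\mathbb E_n\,\psi_0\Big(\frac{\hat y_i-\mu}t\Big)(z_i-\bar z)=-\mathbb E\psi_0'(S)\,d+O(|d|^2+\delta).
$$
When $h/\eta$ is small, one update replaces $|d|$ by at most $(1-\eta/4)|d|+C\delta$. By (2.3), $\delta$ is a small multiple of $\eta h$. So $|d|$ stays at most $h/(6\tau)$, and after $\lceil C/\eta\rceil$ updates it is at most $h/(12\tau)$. This restores (5.8) when $t$ is halved.

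Now take any $(\beta,\sigma)\in\mathcal G$, and suppose that $t\ge6\tau\sigma$ at the start of a round. By (5.8),
$$
\mathbb P(|\epsilon-a-\hat b^Tz|\le t)\ge4\eta-h^2 .
$$
By Lemma 5.2(c), the value $\mu=a+\bar z^T\hat b$ then meets the requirement of Step 2, and the loop continues. At termination we must therefore have $t<6\tau\sigma$. Hence $\sigma\ge s_0$ and $|\hat b|\le h\sigma$, so (5.7) holds throughout $\mathcal G$.

The same computation, with $6\tau\sigma$ in place of $t$, shows that some index has $|y_i-a-z_i^T\hat b|\le6\tau\sigma$. For that index, $|\hat y_i-(a+\bar z^Tb)|\le7\tau\sigma$. Every point of $\mathcal G$ thus has $(\mu,s)$ in a cell kept at Step 3, and has $|u|\le4h$. Lemma 5.3 gives the bound on the posterior probability.

Every $(\mu,s)\in\mathcal I$ satisfies the hypotheses of Lemma 5.4, by (5.8) and the definition of $s_0$. This gives the strong log-concavity. ∎

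*Proof of Result (c).* Step 2 has $O(\Lambda)$ rounds, and Step 3 keeps $O(n\Lambda/\Delta^2)$ cells. Restricting $\Pi$ to $\mathcal I\times\{|u|\le4h\}$ changes it by at most $3e^{-\nu}$ in total variation.

For fixed $u$ in the ball, the boundedness of $\psi$ and $\chi$ gives $|s\,\partial_\mu H|+|s\,\partial_sH|\le Cn$. Replacing $(\mu,s)$ by the corner of its cell therefore changes $H$ by at most $Cn\Delta$. For a small constant in $\Delta=c\xi/n$, this changes the law by at most $\xi/2$.

At every corner, Lemma 5.4 allows us to use the integration and sampling result quoted in Section 3. Run it with accuracy $\xi/10$, and with failure probability $\xi/10$ divided by the number of cells. This adds at most $\xi/2$ to the total variation error. Since $p\le n$ and $\Lambda\le n$, the number of operations is polynomial in $n$ and $1/\xi$. ∎
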